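\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\hw}{\widehat w}
\newcommand{\hu}{\widehat u}
\newcommand{\hU}{\widehat U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ri}{\operatorname{ri}}

\begin{document}

\title{\bf Risks of Large Optimized Portfolios:\\ Finite-Sample Bounds for Gaussian Returns under Linear Constraints}
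\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A portfolio is usually optimized on the same returns that are used to measure its risk, so confidence bounds for a fixed portfolio do not apply to it. This paper gives a finite-sample upper confidence bound for the true risk of the optimized portfolio. The returns are Gaussian, with an unknown covariance across assets and a known covariance across time that is common to all assets. The constraint set is any polyhedron, the number of assets is unrestricted, and the objective is any deviation measure, such as a weighted standard deviation or the expected shortfall of demeaned returns. The bound is finite whenever the in-sample objective is positive. Its critical value depends on the constraints only through the dimension $D$ of the face that contains the optimum. For the sample variance of independent returns, the exact bound for $D+2$ assets chosen in advance remains valid at its nominal level. Thus selecting the assets costs at most one degree of freedom, and this correction cannot be omitted. We also treat minimum variance portfolios for zero-mean Gaussian shocks scaled by an unknown independent volatility path of moderate range. There a leverage-corrected estimator is consistent in any dimension, provided that the in-sample variance is positive and $D$ is at most a fixed fraction, below one, of the sample size.
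\end{abstract}

\section{Introduction}

The risk of an allocation $w$ over $N$ assets with covariance matrix $\Sigma$ is $R(w)=(w'\Sigma w)^{1/2}$. Fan, Liao and Shi (2015) asked how accurately it can be measured from $T$ returns when $N$ is large. They showed that the usual bound, based on the gross exposure and the largest entrywise covariance error, is infeasible and crude. They replaced it by a high-confidence level upper bound (H-CLUB) of order $T^{-1/2}$. Their theory, like its robust version in Fan et al. (2016), concerns a given $w$.

The allocation that an investor holds is rarely given. In the empirical study of Fan, Liao and Shi, two of the three strategies minimize the estimated variance under a gross exposure constraint. An optimizer picks the assets whose risks happen to be underestimated, and it picks them from exponentially many subsets. Is there an H-CLUB for the resulting portfolio $\hw$? How much must be paid for the search?

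Without inequality constraints the problem is well understood. For independent Gaussian returns, exact distributions are given by Kan and Smith (2008), and in regression by Breiman and Freedman (1983) and Leeb (2008). El Karoui (2010, 2013) derived first-order limits for $N<T$, including elliptical and serially correlated models. Inequality constraints are what make large portfolios work (Jagannathan and Ma 2003; Fan, Zhang and Yu 2012), and less is known about them. Basak et al. (2009) proposed a jackknife, and Kondor et al. (2017) gave a replica analysis. Leeb's union bound needs the logarithm of the number of candidate models to be $o(T)$. The closest general result is that of Bellec (2023), who proved that a degrees-of-freedom correction estimates the out-of-sample error of penalized regression at the rate $T^{-1/2}$. He assumes independent Gaussian rows and bounded $N/T$, together with strong convexity or a sparse $\ell_1$ model, and the constants are not explicit. For correlated observations, Atanasov et al. (2024) treat ridge regression asymptotically.

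This paper makes three contributions. The first is an upper confidence bound for $R(\hw)$ that is valid for every $N$, $T$ and positive definite $\Sigma$, every polyhedral constraint set, and every deviation measure used as the objective (Theorem \ref{t1}). The returns are assumed Gaussian with separable covariance, and the temporal part is known but otherwise arbitrary. The bound has no unspecified constants. If $\hw$ lies on a face of dimension $D$, the critical value is computed from the \emph{unconstrained} problems with $D$ and $D+1$ assets. The size of the asset universe and the number of constraints play no role.

Secondly, for the sample variance of independent Gaussian returns we determine the price of selection to within one degree of freedom (Theorem \ref{t2}). A long-only investor who ends up holding $s$ assets may use the classical exact bound for $s+1$ assets chosen in advance. The classical bound for $s$ assets can fail.

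Thirdly, under the assumptions of the first result, we show that the law of the standardized in-sample returns of $\hw$ is dominated by the corresponding unconstrained law, up to an explicit factor (Theorem \ref{t3}). Guarantees for ordinary least squares therefore carry over to constrained portfolios. We use this to estimate the risk of a minimum variance portfolio when zero-mean Gaussian shocks are scaled by an unknown volatility path of moderate range (Theorem \ref{t4}).

The proofs draw on several existing ideas. The auxiliary problem in Lemma \ref{lgeo} is that of Gordon (1988) and Thrampoulidis et al. (2014), although no Gaussian comparison inequality is used for it. The density in Lemma \ref{lref} is a Kac--Rice computation (Aza\"is and Wschebor 2009). The resulting formula is analogous to the conic kinematic formula used by Amelunxen et al. (2014). Certifying a decision at its observed complexity is the theme of Campi and Garatti (2018), who bound violation probabilities in scenario optimization. The main step here is to show that the constraint set and the objective generate two adjoint systems of differential equations, and to pair one system with a truncated solution of the other.

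Section 2 describes the portfolios and the model. Section 3 states the bounds, and Section 4 concludes. The appendix contains all proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, a prime for the transpose and a dot for a derivative. The standard normal density on a $k$-dimensional space is $\phi_k$, with $\phi=\phi_1$ and $\phi_0=1$. For a face $\cF$ of a polyhedron, $\ri\cF$ is its relative interior, $\aff\cF$ its affine hull, and $\lin\cF$ the linear space parallel to it.

\section{Optimized Portfolios and Their Risks}

Let $X$ be the $T\times N$ matrix whose rows are the returns $R_t'$. We study
\begin{equation}\label{opt}
\hw\in\arg\min_{w\in\cW}\rho(Xw),
\end{equation}
where $\rho$ measures the dispersion of the in-sample portfolio returns.

\subsection{Objectives and constraints}

\begin{assum}\label{a1}
(i) $\cW\subset\RR^N$ is a nonempty, nonrandom polyhedron with $0\notin\cW$.\\
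(ii) $\rho:\RR^T\to[0,\infty)$ is convex and positively homogeneous, and $\cM=\{y:\rho(y)=0\}$ is a linear subspace of codimension $n\ge2$.
\end{assum}

Part (ii) holds for $\rho(y)=(y'Ay)^{1/2}$ with $A$ positive semidefinite of rank $n$. This gives the minimum variance portfolio for the estimator $X'AX$, which may be the sample covariance, an exponentially weighted covariance or a Newey--West estimator. Part (ii) also holds, with $n=T-1$, for all finite deviation measures in the sense of Rockafellar et al. (2006). Examples are the mean absolute deviation, the semideviation, and the expected shortfall or maximum drawdown of the demeaned returns.

Write $\rho(y)=\max_{u\in L_0}u'y$ with $L_0$ compact and convex. Problem (\ref{opt}) has a solution, because the projection of $X\cW$ on $\cM^\perp$ is closed and $\rho$ is coercive there. By the optimality condition there is $\hu\in L_0$ such that $(\hw,\hu)$ is a saddle point of $u'Xw$. For $\rho(y)=(y'Ay)^{1/2}$ we have $\hu=AX\hw/\rho(X\hw)$ when the denominator is positive. For expected shortfall, $\hu$ comes from the dual of the linear program.

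Let $\cE=\{\rho(X\hw)>0\}$. Define the \emph{degrees of freedom} $D$ as the dimension of the smallest face $\widehat\cF$ of $\cW$ that contains $\hw$.

\begin{exm}
Let $\cW=\{w:\one'w=1,\ \|w\|_1\le c\}$, and let $s$ be the number of assets held. If $c=1$, then $D=s-1$. If $c>1$ and the exposure constraint binds, then $D=s-2$. Otherwise $D=N-1$. $\square$
\end{exm}

\subsection{Returns}

\begin{assum}\label{a2}
$X=\one\mu'+\Gamma^{1/2}Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries and $\Gamma$, $\Sigma$ are positive definite. Either $\one\in\cM$ or $\mu=0$.
\end{assum}

Thus $\operatorname{cov}(R_s,R_t)=\Gamma_{st}\Sigma$. The matrix $\Sigma$ is unknown and may contain any number of strong or weak factors. The matrix $\Gamma$ describes serial correlation and changes in the level of volatility. It is taken as known until Section \ref{svol}. In this model $E\rho(Xw)$ is a known multiple of $R(w)$ for each fixed $w$, so a bound for $R(\hw)$ also bounds the population objective at $\hw$.

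Lemma \ref{lpoly} shows that, almost surely on $\cE$, the saddle point is unique and $D\le n-1$.

\section{Assessment of the Risk after Optimization}

\subsection{The unconstrained benchmark}

On $\cE$, define
\begin{equation}\label{V}
V=\frac{\rho(X\hw)}{(\hu'\Gamma\hu)^{1/2}\,R(\hw)}.
\end{equation}
The only unknown quantity in $V$ is $R(\hw)$.

For $0\le d\le n-1$, the \emph{benchmark problem} has the same $\rho$ and $\Gamma$, has $d+1$ assets, and has the single constraint $\one'w=1$. Let $V_d$ be the ratio (\ref{V}) in that problem, $F_d$ its distribution function and $v_\tau(d)$ its lower $\tau$-quantile. The law of $V_d$ is continuous and free of $(\mu,\Sigma)$, so it can be tabulated in advance. The benchmark therefore has the exact bound
$$
P\left(R(\hw)\le\frac{\rho(X\hw)}{(\hu'\Gamma\hu)^{1/2}\,v_\tau(d)}\right)=1-\tau .
$$
In particular, a critical value that depends on the constraints only through $D$, and is valid for all polyhedra, cannot exceed $v_\tau(D)$.

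\subsection{H-CLUB for the optimized portfolio}

Define
\begin{equation}\label{Fplus}
F_d^+(v)=F_d(v)+E\big[e^{-(v^2-V_d^2)/2}\,1\{V_d\le v\}\big],\qquad
c_\tau(d)=\inf\{v>0:F_d^+(v)\ge\tau\},
\end{equation}
and $c_\tau(-1)=\infty$. Since $F_d\le F_d^+\le2F_d$, we always have $v_{\tau/2}(d)\le c_\tau(d)\le v_\tau(d)$. Moreover, $F_d^+-F_d$ is at most twice the supremum of the density of $V_d^2$, so the correction is small when $V_d^2$ is widely spread. Set
$$
\hU(\tau)=\frac{\rho(X\hw)}{(\hu'\Gamma\hu)^{1/2}\,\min\{c_\tau(D-1),c_\tau(D)\}}\quad\text{on }\cE,
$$
and $\hU(\tau)=\infty$ otherwise.

\begin{thm}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, for every $N$, $T$ and $\tau\in(0,1)$,
$$
P\big(R(\hw)\le\hU(\tau)\big)\ge1-\tau .
$$
\end{thm}

Subtracting any risk estimate from $\hU(\tau)$ gives an H-CLUB for the amount by which that estimate understates the risk. The probability in the theorem is unconditional. It is not asserted conditionally on $D$ or on the assets selected.

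\subsection{Sample covariance based portfolio}

Now let $\Gamma=I$, and let $\hw$ minimize $w'Sw$ over $\cW$. Here $S$ is the unbiased sample covariance and $n=T-1$; if $\mu=0$ one may instead take $S=X'X/T$ and $n=T$. Then $V^2=n\,\hw'S\hw/\hw'\Sigma\hw$. Define
$$
\hU_S(\tau)=\frac{(n\,\hw'S\hw)^{1/2}}{v_\tau(D+1)}
$$
if $\hw'S\hw>0$ and $D\le n-2$, and $\hU_S(\tau)=\infty$ otherwise.

\begin{thm}\label{t2}
In this setting, under Assumptions \ref{a1} and \ref{a2}:\\
(i) $V_0\sim\chi_n$. For $1\le d\le n-1$, $V_d$ is distributed as the product of independent $\chi_n$ and $\mathrm{Beta}(n-d,d)$ variables.\\
(ii) For every $N$, $T$ and $\tau\in(0,1)$, $\ P\big(R(\hw)\le\hU_S(\tau)\big)\ge1-\tau$.\\
(iii) Part (ii) fails if $v_\tau(D+1)$ is replaced by $v_\tau(D)$. For two independent assets with equal variances and no short sales, $P(V<v_\tau(D))/\tau\to3/2$ as $\tau\to0$.
\end{thm}

Part (i) is a form of the classical unconstrained law (compare Leeb 2008, Proposition 3.1). Parts (ii) and (iii) concern the selection.

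\begin{exm}
Take $n=252$ and $\tau=0.05$. For a fixed portfolio, the exact bound is $1.08$ times the in-sample volatility. Suppose that the long-only minimum variance portfolio holds $51$ assets. A Cornish--Fisher evaluation of the quantiles gives a multiplier of about $1.38$ for $\hU_S(\tau)$, whether the assets were chosen from one hundred or from one million. For $51$ assets fixed in advance, with short sales allowed, the exact multiplier is about $1.37$. $\square$
\end{exm}

\begin{remark}
If $\Gamma=I$ and $\one\in\cM$, the sample mean is independent of the demeaned returns. By conditioning, Theorems \ref{t1} and \ref{t2} then allow $\cW$ to depend on the sample mean. This covers Markowitz portfolios with an estimated target return constraint.
\end{remark}

\subsection{Comparison with the benchmark}

Let $y^*$ be the orthogonal projection of $X\hw/R(\hw)$ on $\cM^\perp$. Let $(y_d^*,\hu_d)$ be the pair $(y^*,\hu)$ in the benchmark problem.

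\begin{thm}\label{t3}
Under Assumptions \ref{a1} and \ref{a2}, for every $d\le n-1$ and every Borel set $B$,
$$
P\big(\cE,\ D=d,\ (y^*,\hu)\in B\big)\le E\big[(5+2V_d^2)\,1\{(y^*_d,\hu_d)\in B\}\big].
$$
\end{thm}

A union bound over all faces is thus replaced by one over at most $n$ dimensions. For instance, choose $C_\tau(d)$ with $E[(5+2V_d^2)1\{V_d>C_\tau(d)\}]\le\tau/n$. Since $V$ is a function of $(y^*,\hu)$, we get $P(\cE,V>C_\tau(D))\le\tau$. This gives a lower confidence limit for $R(\hw)$ to accompany $\hU(\tau)$.

\subsection{Risk estimation with unknown volatility}\label{svol}

The comparison is also useful when $\Gamma$ is unknown.

\begin{assum}\label{a3}
$R_t=\sigma_t\Sigma^{1/2}\varepsilon_t$, where $\Sigma$ is positive definite, the $\varepsilon_t$ are independent standard normal vectors, and the positive process $\{\sigma_t\}$ is independent of $\{\varepsilon_t\}$.
\end{assum}

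No stationarity or mixing is imposed on $\{\sigma_t\}$. Let
$$
\bar\Sigma=\Big(\frac1T\sum_{t=1}^T\sigma_t^2\Big)\Sigma,\qquad \Lambda=\frac{\max_t\sigma_t^2}{\min_t\sigma_t^2}.
$$
Let $\hw$ minimize $\|Xw\|$ over $\cW$, and let $H$ be the orthogonal projector on $X\lin\widehat\cF$. We use a truncated form of the approximate leave-one-out estimator (see Rahnama Rad and Maleki 2020):
$$
\widehat R^2=\frac1T\sum_{t=1}^T\frac{(\hw'R_t)^2}{\max\{1-H_{tt},T^{-1/8}\}^2}.
$$

\begin{thm}\label{t4}
Let Assumptions \ref{a1}(i) and \ref{a3} hold, with $T\ge2$. For each $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, such that
$$
P\left(\cE,\ D\le(1-\epsilon)T,\ \Lambda\le T^{1/9},\ \left|\frac{\widehat R^2}{\hw'\bar\Sigma\hw}-1\right|>C\Lambda^3\sqrt{\frac{\log T}{T}}\right)\le\frac CT .
$$
\end{thm}

If $\log\sigma_t$ is a stationary Gaussian process, then $\log\Lambda=O_p(\sqrt{\log T})$. On $\cE\cap\{D\le(1-\epsilon)T\}$ the relative error is then $O_p(T^{-1/2+\delta})$ for every $\delta>0$, uniformly in $N$, $\Sigma$ and $\cW$.

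\section{Conclusions}

For Gaussian returns with separable covariance and known temporal part, the risk of a linearly constrained optimal portfolio can be bounded in finite samples almost as if its active face had been chosen in advance. This holds for any deviation measure and any number of assets. For the sample variance of independent returns, one extra degree of freedom suffices.

Our distributional assumptions are narrower than the mixing and moment conditions under which Fan, Liao and Shi treat a fixed portfolio. The results do not cover volatility that reacts to past returns, or portfolios optimized on a thresholded covariance estimator such as POET. The paper is theoretical and reports no simulations.

\appendix

\section{Preliminary Lemmas}

We first standardize. Replace $w$ by $\Sigma^{1/2}w$ and $u$ by $\Gamma^{1/2}u$, and identify $\Gamma^{1/2}\cM^\perp$ isometrically with $\RR^n$. The mean drops out because $L_0\subset\cM^\perp$. The problem becomes
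$$
\min_{w\in K}\max_{u\in L}u'Zw .
$$
Here $Z$ is an $n\times N$ standard Gaussian matrix, $K$ is a polyhedron with $0\notin K$, and $L\subset\RR^n$ is compact and convex with $0$ in its interior. At a saddle point with positive value,
$$
V=\theta'z,\qquad \theta=u/\|u\|,\qquad z=Zw/\|w\|.
$$
The pair $(y^*,\hu)$ is a fixed linear image of $(z,u)$. After a rotation and a rescaling, the benchmark has $K=\{(1,\beta):\beta\in\RR^d\}$.

Terms with index $-1$ are zero throughout the appendix. We use Rademacher's theorem and the area formula for locally Lipschitz maps (Evans and Gariepy 1992, Chapter 3). In particular, such a map between spaces of equal dimension sends null sets, and the set where its Jacobian vanishes, to null sets.

\subsection{Special functions}

For $v\ge0$, let $\ell_0=1$ and
$$
m_j(v)=\int_0^\infty t^j\phi(t-v)\,dt\quad(j\ge0),\qquad
\ell_j(v)=\int_0^\infty\frac{t^{j-1}}{(j-1)!}e^{-vt-t^2/2}\,dt\quad(j\ge1).
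$$
Differentiation and integration by parts give
\begin{equation}\label{rec}
\begin{gathered}
\dot m_j=m_{j+1}-vm_j=jm_{j-1}+\phi\,1\{j=0\},\\
\dot\ell_j=-j\ell_{j+1},\qquad \ell_j=v\ell_{j+1}+(j+1)\ell_{j+2}.
\end{gathered}
\end{equation}
For $\beta\in\RR^d$, put $r_\beta=(1+\|\beta\|^2)^{1/2}$ and $k_v(\beta)=r_\beta^{-d-1}\phi_d(v\beta)$. When $d=0$, $k_v=1$ and integration over $\beta$ is omitted.

\begin{lem}\label{lspec}
Let $d\ge1$, $v>0$, $p_d=m_d\ell_d$ and $q_d=d\,m_{d-1}\ell_{d+1}$.\\
(i) $p_d+q_d=1$, $\ q_d\le p_d$ and $1/q_d\le5+2v^2$.\\
(ii) $\int k_v(\beta)\,d\beta=\ell_d(v)$ and $\int v\|\beta\|^2k_v(\beta)\,d\beta=d\,\ell_{d+1}(v)$.
\end{lem}

\begin{proof}
(i) By (\ref{rec}), $p_d+q_d$ has derivative zero. The integrals $I_j=\int_0^\infty t^je^{-t^2/2}dt$ satisfy $I_dI_{d-1}=(d-1)!\sqrt{\pi/2}$, so $p_d(0)=q_d(0)=1/2$.

The ratios $m_d/m_{d-1}$ and $d\,\ell_{d+1}/\ell_d$ are the means of the densities on $(0,\infty)$ proportional to $t^{d-1}e^{vt-t^2/2}$ and $t^{d-1}e^{-vt-t^2/2}$. The first increases in $v$ and the second decreases. Their quotient is $p_d/q_d$, which is therefore at least one.

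For $a=m_d/m_{d-1}$ we have $a^2\le m_{d+1}/m_{d-1}=va+d$, so $a\le v+\sqrt d$. Also $\ell_d/\ell_{d+1}=v+(d+1)\ell_{d+2}/\ell_{d+1}\le v+E\chi_{d+1}\le v+\sqrt{d+1}$. Hence $1/q_d=1+p_d/q_d\le1+(v+\sqrt2)^2\le5+2v^2$.

(ii) The function $r_\beta^{-d-1}$ is proportional to the multivariate Cauchy density, whose characteristic function is $e^{-\|\cdot\|}$. Hence $\int k_v$ is proportional to $Ee^{-v\chi_d}$, and so to $\ell_d(v)$. Both $\int k_v$ and $\ell_d(v)$ are asymptotic to $v^{-d}$ as $v\to\infty$, so they are equal. Differentiating in $v$ gives the second formula.
\end{proof}

\subsection{Measures attached to a convex set}

Let $C\subset\RR^k$ be closed and convex, with $0$ not on its boundary, and let $\Pi$ be the Euclidean projection on $C$. For $x\notin C$, put
$$
w=\Pi(x),\quad r=\|w\|,\quad e=w/r,\quad \zeta=w-x,\quad v=e'\zeta,\quad \zeta_\perp=\zeta-ve .
$$
The map $x\mapsto(w,-\zeta)$ is a bijection onto the pairs formed by a point of $C$ and a nonzero outer normal at that point. Since $w$ lies on the boundary, $r$ is bounded away from zero.

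For almost every $x$, the derivative $J$ of $\Pi$ exists and is symmetric with eigenvalues in $[0,1]$. Also $J\zeta=0$, because $\Pi$ is constant along normal rays. Choose measurably an orthonormal eigenbasis of $J$, and keep each basis vector independently with probability equal to its eigenvalue. Let $\cS$ be the span of the vectors kept, and let $E_x$ denote expectation over this choice. Then $\cS\perp\zeta$. Expanding the determinant by columns in this basis gives, for any matrix $Q$,
\begin{equation}\label{det}
\det(I-J+QJ)=E_x\det(Q_\cS),
\end{equation}
where $Q_\cS$ is the compression of $Q$ to $\cS$. Let $\kappa$ be the squared distance from $e$ to $\cS$, and set
$$
A_j(x)=r^{-j}E_x[\kappa;\dim\cS=j],\qquad B_j(x)=v\,r^{-j-1}E_x[1-\kappa;\dim\cS=j+1].
$$
Let $\lambda_j^C$ and $\nu_j^C$ be the images on $\RR\setminus\{0\}$, under $x\mapsto v$, of the measures $A_j\phi_{k-1}(\zeta_\perp)\,dx$ and $B_j\phi_{k-1}(\zeta_\perp)\,dx$. They vanish for $j\ge k$, and $\nu_j^C$ has the sign of $v$. If $C$ is compact, they are finite on bounded sets.

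\begin{lem}\label{lgeo}
Suppose in addition that $C$ is compact.\\
(i) On $(0,\infty)$, $\ \sum_jm_j(v)(\lambda_j^C+\nu_j^C)(dv)\le dv$.\\
(ii) For smooth functions $g_0,g_1,\dots$ with compact support in $\RR\setminus\{0\}$,
\begin{equation}\label{weak}
\sum_j\int(\dot g_j-jg_{j-1})\,d\lambda_j^C+\sum_j\int(\dot g_j+vg_j-g_{j+1})\,d\nu_j^C=0 .
\end{equation}
\end{lem}

\begin{proof}
For $\xi\in\RR^k$ and $t>0$, let
$$
\psi(t)=\min_{w\in C}\{t\|w\|+\xi'w\},\qquad O_\xi=\{t>0:\psi(t)\ne0\}.
$$
A nonzero $w\in C$ is a minimizer if and only if $-\zeta$ is an outer normal at $w$, where $\zeta=\xi+te$. In that case $v=e'\zeta=\psi(t)/r$.

\emph{Regularity of the path.} Take minimizers $w_1,w_2$ at $t_1,t_2$ in the same component of $O_\xi$, and let $\delta=\|e_1-e_2\|$. The inequalities $\zeta_1'(w_2-w_1)\ge0$ and $\zeta_2'(w_1-w_2)\ge0$ give
$$
v_1(r_1-r_2)\le r_2\|\zeta_1\|\delta,\qquad v_2(r_2-r_1)\le r_1\|\zeta_2\|\delta,
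$$
and their sum gives
$$
\tfrac12(t_1r_2+t_2r_1)\delta^2\le(t_2-t_1)(r_1-r_2).
$$
As $v_1$ and $v_2$ have the same sign, locally $|r_1-r_2|=O(\delta)$, and then $\delta=O(|t_1-t_2|)$. So the minimizer is unique and locally Lipschitz on $O_\xi$. So are $v(t)$ and $x(t)=w(t)-\zeta(t)$. By the envelope theorem, $\dot\psi=r$.

\emph{Change of variables.} For fixed $t$, the map $x\mapsto\xi=\zeta-te$ is a locally Lipschitz bijection from $\{x\notin C:v\ne0\}$ onto $\{\xi:t\in O_\xi\}$. Its derivative is $-M$, where
$$
M=I-J+(t/r)(I-ee')J .
$$
For almost every $(\xi,t)$ with $t\in O_\xi$, the path is differentiable at $t$, $J$ exists at $x(t)$, and $M$ is invertible. Differentiating $\xi=\zeta-te$ along the path gives $M\dot x=-e$. Therefore
$$
\dot v=1-v\dot r/r=1+(v/r)\,e'JM^{-1}e .
$$
Apply (\ref{det}) with $Q=(t/r)(I-ee')+\alpha ee'$. This gives
$$
\det M\cdot(1+\alpha\,e'JM^{-1}e)=E_x\big[(t/r)^{\dim\cS}\kappa+\alpha(t/r)^{\dim\cS-1}(1-\kappa)\big].
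$$
Hence $\det M=\sum_jt^jA_j$ and $(\dot v-1)\det M=\sum_jt^jB_j$. In particular $\dot v\ge1$ where $v>0$. Note that $\kappa\ge v^2/\|\zeta\|^2>0$ because $\cS\perp\zeta$, so $\det M>0$ wherever $J$ exists.

Let $\xi$ be standard normal. Since $\phi_k(\xi)=\phi_{k-1}(\zeta_\perp)\phi(t-v)$, the area formula yields
\begin{align}
E\int_{O_\xi}h(t,v(t))\,dt&=\sum_j\iint h(t,v)\,t^j\phi(t-v)\,dt\,\lambda_j^C(dv),\label{occ1}\\
E\int_{O_\xi}h(t,v(t))(\dot v-1)\,dt&=\sum_j\iint h(t,v)\,t^j\phi(t-v)\,dt\,\nu_j^C(dv).\label{occ2}
\end{align}
These hold for nonnegative $h$ supported on one sign of $v$, and so for bounded $h$ with compact support.

\emph{Part (i).} The set $\{\psi>0\}$ is an interval, and $v(t)$ increases on it. So $\int1\{v(t)\in B\}\,\dot v\,dt$ is at most the Lebesgue measure of $B$, for $B\subset(0,\infty)$. Now add (\ref{occ1}) and (\ref{occ2}) with $h=1\{v\in B\}$.

\emph{Part (ii).} Choose smooth $\eta_i$ with compact support in $(0,\infty)$ such that $\int\eta_i(t)t^jdt=1\{i=j\}$ for $0\le i,j\le k$. Set
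$$
U(t,v)=\sum_{i=0}^kg_i(v)\eta_i(t)/\phi(t-v),
$$
so that $\int Ut^j\phi(t-v)\,dt=g_j$ for $j\le k$. Differentiating in $v$, and integrating by parts in $t$, we get for $j<k$
$$
\int U_v\,t^j\phi(t-v)\,dt=\dot g_j+vg_j-g_{j+1},\qquad
\int(U_t+U_v)\,t^j\phi(t-v)\,dt=\dot g_j-jg_{j-1}.
$$
The function $t\mapsto U(t,v(t))$ has compact support in $O_\xi$, because $|\psi|=r|v|$ is bounded below on its support. Thus $\int_{O_\xi}\{U_t+U_v+(\dot v-1)U_v\}\,dt=0$. Take expectations and use (\ref{occ1}) and (\ref{occ2}).
\end{proof}

\section{Proofs for the Distribution of the Optimum}

\subsection{The benchmark problem}

Apply the preceding construction to $C=L$. For $x\notin L$ write $u=\Pi(x)$, $\theta=u/\|u\|$, $z=x-u$ and $V=\theta'z=-v$. Since $u'z=\max_{\tilde u\in L}\tilde u'z$, there is $c_0>0$, depending only on $L$, such that
\begin{equation}\label{comp}
V\ge c_0\|z\|,\qquad \kappa\ge V^2/\|z\|^2\ge c_0^2 .
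\end{equation}
Define nonnegative measures on $(0,\infty)$ by reflection:
$$
b_j(dv)=j!\,\phi(v)\,\lambda_j^L(-dv),\qquad a_j(dv)=j!\,\phi(v)\,|\nu_j^L|(-dv).
$$
In the benchmark write $Z=(z_0,G)$, where $G$ is $n\times d$. At a saddle point $((1,\beta),u)$ let $Y=\{G\gamma:\gamma\perp\beta\}$, a subspace of $\RR^n$. The value is almost surely positive if $d\le n-1$, and almost surely zero if $d\ge n$.

\begin{lem}\label{lref}
Let $d\le n-1$. The saddle point of the benchmark is almost surely unique. The measures $a_j$, $b_j$ have densities, denoted by the same letters, and $(V_d,\beta)$ has the density
\begin{equation}\label{joint}
k_v(\beta)\{b_d(v)+v\|\beta\|^2a_{d-1}(v)\}.
\end{equation}
For $d\ge1$, the conditional density of $\beta$ given $(z,u,Y)$ is a mixture of $k_V/\ell_d(V)$ and $V\|\beta\|^2k_V/\{d\,\ell_{d+1}(V)\}$.
\end{lem}

\begin{proof}
Saddle points with positive value correspond one-to-one to the zeros, with $x\notin L$, of
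$$
\Phi(x,\beta;Z)=\big(z_0+G\beta-r_\beta z(x),\ G'u(x)\big)\in\RR^{n+d}.
$$
For fixed $(x,\beta)$ this map is affine and surjective in $Z$. Locally in $(x,\beta)$, choose linear coordinates $\omega$ of $Z$ such that $Z\mapsto(\Phi,\omega)$ has an invertible matrix $Q$. Solving $\Phi=0$ expresses $Z$ as a locally Lipschitz function of $(x,\beta,\omega)$. Wherever $J$ exists, implicit differentiation shows that its Jacobian is $|\det\nabla\Phi|/|\det Q|$, where $\nabla$ is the derivative in $(x,\beta)$. The area formula, applied on a countable partition, gives for Borel $h\ge0$
\begin{equation}\label{KR}
E\sum_{\Phi=0}h(x,\beta,Z)=\iint p(x,\beta)\,E\big[h\,|\det\nabla\Phi|\ \big|\ \Phi=0\big]\,dx\,d\beta .
\end{equation}
Here $p(x,\beta)$ is the density at zero of the Gaussian vector $\Phi(x,\beta;Z)$. The area formula also shows that, almost surely, $\nabla\Phi$ exists and is invertible at every zero. The zeros are then isolated, hence countable. The set of saddle points is convex, so it is a single point.

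We now evaluate (\ref{KR}). Let $P=I-\theta\theta'$. The equation $\Phi=0$ says that $G'\theta=0$, $\theta'z_0=r_\beta V$ and $P(z_0+G\beta)=r_\beta Pz$. Hence
$$
p(x,\beta)=\|u\|^{-d}\phi_d(0)\,\phi(r_\beta V)\,r_\beta^{-(n-1)}\phi_{n-1}(Pz)
=\|u\|^{-d}r_\beta^{-(n-1)}\phi_n(z)\phi_d(V\beta).
$$
Use an orthonormal basis of $\RR^d$ that starts with $\beta/\|\beta\|$. Given $\Phi=0$, the columns of $G$ are distributed as
\begin{equation}\label{cols}
r_\beta^{-1}P(\|\beta\|z+\xi_1),\quad P\xi_2,\quad\dots,\quad P\xi_d,
\end{equation}
with independent standard normal $\xi_i$. Next,
$$
\nabla\Phi=\begin{pmatrix}-r_\beta(I-J)&G-z\beta'/r_\beta\\ G'J&0\end{pmatrix}.
$$
Since $Jz=0$, a column operation removes the term $z\beta'/r_\beta$. Expand in the first $n$ columns, in the eigenbasis of $J$. Only the terms with exactly $d$ columns from the lower block survive, and so
$$
|\det\nabla\Phi|=r_\beta^{\,n-d}E_x[\det(G_\cS)^2;\dim\cS=d],
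$$
where $G_\cS$ is the $d\times d$ matrix of the columns of $G$ projected on $\cS$.

Let $\theta_\cS$ be the projection of $\theta$ on $\cS$, so that $\|\theta_\cS\|^2=1-\kappa$. The projection of $Pz$ is $-V\theta_\cS$, and that of $P\xi_i$ has covariance $I-\theta_\cS\theta_\cS'$. The determinant is linear in the first column, and the cross term in its square has mean zero. Therefore
$$
E[\det(G_\cS)^2\mid\Phi=0]=r_\beta^{-2}\{d!\,\kappa+(d-1)!\,V^2\|\beta\|^2(1-\kappa)\}.
$$
Multiplying the factors, $(x,\beta)$ has the density
$$
\phi_n(z)\,k_V(\beta)\{d!\,A_d(x)+(d-1)!\,V\|\beta\|^2|B_{d-1}(x)|\},
$$
where the second term is absent if $d=0$. This gives (\ref{joint}) as an identity of measures.

The ratio $V_d$ is positively homogeneous of degree one in $Z$. Given the direction of $Z$ it is a multiple of a chi variable, so it has a density. Hence $b_d$ and $a_{d-1}$ have densities. The measures with larger indices vanish, because $\dim\cS\le n-1$.

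Finally, in (\ref{cols}) the space $Y$ is spanned by $P\xi_2,\dots,P\xi_d$. Averaging over $\xi_1$ alone already removes the cross term. So $(x,Y,\beta)$ has a law of the form
$$
k_V(\beta)\,d\beta\,\{M_0(dx,dY)+V\|\beta\|^2M_1(dx,dY)\},
$$
with nonnegative measures $M_0$, $M_1$ that do not depend on $\beta$. The last claim follows from Lemma \ref{lspec}(ii).
\end{proof}

Integrating (\ref{joint}) over $\beta$ gives
\begin{equation}\label{Fdot}
\dot F_d=b_d\ell_d+d\,a_{d-1}\ell_{d+1}.
\end{equation}
In particular, all $a_j$ and $b_j$ are integrable on bounded intervals.

\begin{lem}\label{lf}
There are nonnegative, locally absolutely continuous functions $f_0,f_1,\dots$ on $[0,\infty)$ such that, almost everywhere,
\begin{equation}\label{ode}
\dot f_j-jf_{j-1}=b_j,\qquad \dot f_j+vf_j-f_{j+1}=a_j .
\end{equation}
They satisfy $f_d/m_d\le F_d^+$ for $0\le d\le n-1$. If all $a_j$ vanish, then also $f_{d-1}/m_{d-1}\le F_d$ for $1\le d\le n-1$.
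\end{lem}

\begin{proof}
By (\ref{weak}) for $C=L$, the distributional derivative of $\lambda_j^L+\nu_j^L$ on $(-\infty,0)$ is $-(j+1)\lambda^L_{j+1}+v\nu_j^L-\nu_{j-1}^L$. Reflect, and multiply by $j!\phi$. With $\Delta_j=b_j-a_j$, this becomes
\begin{equation}\label{dual}
\dot\Delta_j=b_{j+1}-vb_j-ja_{j-1}.
\end{equation}
So $\Delta_j$ has a version that is locally absolutely continuous on $[0,\infty)$.

We need its value at zero. By (\ref{comp}), $|B_j|\le c_0^{-2}VA_{j+1}$. Hence $a_j(v)\le c_0^{-2}v\,b_{j+1}(v)$ and $\int_0^va_j=o(v)$. It follows that $\Delta_j(0)=\lim_{v\to0}v^{-1}\int_0^vb_j\ge0$.

By (\ref{comp}) again, $V_j$ is at least $c_0$ times the smallest singular value of an $n\times(j+1)$ Gaussian matrix. That singular value is at least $(j+1)^{-1/2}$ times the smallest distance from a column to the span of the others, and each such distance is a $\chi_{n-j}$ variable. Thus $F_j(v)=O(v^{n-j})$. By (\ref{Fdot}), $\Delta_j(0)=0$ for $j\le n-2$.

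Define
$$
f_0=F_0,\qquad f_{j+1}=vf_j+jf_{j-1}+\Delta_j .
$$
The first equation in (\ref{ode}) holds for $j=0$. For each $j$ it implies the second, by the recursion. If both hold up to index $j$, then (\ref{dual}) gives
$$
\dot f_{j+1}-(j+1)f_j=v\dot f_j+j\dot f_{j-1}-jf_j+\dot\Delta_j=vb_j+ja_{j-1}+\dot\Delta_j=b_{j+1}.
$$
This proves (\ref{ode}). The recursion gives $f_j(0)\ge0$ for all $j$, with equality for $j\le n-1$. Then $\dot f_j=b_j+jf_{j-1}$ shows by induction that $f_j\ge0$.

Let $1\le d\le n-1$. By (\ref{rec}), (\ref{Fdot}) and (\ref{ode}), the function $f_d\ell_d+d\,f_{d-1}\ell_{d+1}$ has derivative $\dot F_d$. It vanishes at zero, so
\begin{equation}\label{mix}
F_d=p_d\frac{f_d}{m_d}+q_d\frac{f_{d-1}}{m_{d-1}}.
\end{equation}
The function $W=m_{d-1}f_d-m_df_{d-1}$ satisfies $\dot W+vW=m_{d-1}b_d-m_da_{d-1}$ and $W(0)=0$. Thus
\begin{equation}\label{W}
W(v)=\int_0^ve^{(s^2-v^2)/2}(m_{d-1}b_d-m_da_{d-1})(s)\,ds .
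\end{equation}
Now $b_d\le\dot F_d/\ell_d$, and $m_{d-1}/\ell_d$ is increasing. With (\ref{mix}) and Lemma \ref{lspec}(i), we obtain
$$
\frac{f_d}{m_d}-F_d=\frac{q_dW}{m_dm_{d-1}}\le\frac{q_d}{p_d}\int_0^ve^{(s^2-v^2)/2}\,dF_d(s)\le F_d^+-F_d .
$$
For $d=0$, use $m_0\ge1/2$ and $1-m_0\le e^{-v^2/2}/2$ to get $f_0/m_0\le F_0(1+e^{-v^2/2})\le F_0^+$. If all $a_j$ vanish, then $W\ge0$ by (\ref{W}), and the last claim follows from (\ref{mix}).
\end{proof}

\subsection{A general polyhedron}

\begin{lem}\label{lpoly}
Almost surely on $\cE$, the saddle point is unique and $D\le n-1$. Let $Y=\{Z\gamma:\gamma\in\lin\widehat\cF,\ \gamma\perp w\}$. For each $d\le n-1$ there is a function $\pi_d\ge0$, depending only on $K$, such that for all Borel $h\ge0$,
\begin{equation}\label{tilt}
E[h(z,u,Y);\cE,D=d]=E_d[h(z,u,Y)\,\pi_d(V,\beta)],
\end{equation}
where $E_d$ refers to the benchmark. On $(0,\infty)$, the measures $\lambda_d^K$ and $\nu_{d-1}^K$ have the densities
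\begin{equation}\label{lam}
\lambda_d(v)=\int\pi_d(v,\beta)k_v(\beta)\,d\beta,\qquad
\nu_{d-1}(v)=\int\pi_d(v,\beta)\,v\|\beta\|^2k_v(\beta)\,d\beta .
\end{equation}
Consequently,
\begin{equation}\label{kin}
P(\cE,\ D=d,\ V\in dv)=\{b_d(v)\lambda_d(v)+a_{d-1}(v)\nu_{d-1}(v)\}\,dv .
\end{equation}
\end{lem}

\begin{proof}
A saddle point with $w\in\ri\cF$ is also a saddle point of the problem on $\aff\cF$. If its value is positive, then $0\notin\aff\cF$. Let $h_\cF e_\cF$, with $h_\cF>0$ and $\|e_\cF\|=1$, be the point of $\aff\cF$ nearest to the origin. Write $w=h_\cF(e_\cF+\beta)$ with $\beta\in\lin\cF\cong\RR^d$. The problem on $\aff\cF$ is then a benchmark problem, built from the restriction of $Z$ to the span of $\cF$.

Almost surely it has one saddle point with positive value if $d\le n-1$, and none otherwise. There are finitely many faces, and the saddle points for $K$ form a convex set. This proves the first claim.

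Let $N_\cF$ be the outer normal cone of $K$ along $\ri\cF$. The solution on $\aff\cF$ is the solution on $K$, with $\widehat\cF=\cF$, exactly when $w\in\ri\cF$ and $Z'\theta\in-N_\cF$. Here $Z'\theta=r_\beta Ve_\cF+\eta$, where $\eta$ is standard normal on the orthogonal complement of the span of $\cF$ and is independent of the benchmark data. So (\ref{tilt}) holds with
\begin{equation}\label{pi}
\pi_d(v,\beta)=\sum_{\cF}1\{h_\cF(e_\cF+\beta)\in\ri\cF\}\,P(r_\beta ve_\cF+\eta\in-N_\cF).
\end{equation}
The sum is over the $d$-dimensional faces with $0\notin\aff\cF$.

Up to a null set, $\RR^N$ is the disjoint union of the open sets $\ri\cF+\ri N_\cF$. On each of them $J$ is the projector on $\lin\cF$, so $\cS=\lin\cF$. If $0\in\aff\cF$, then $v=0$. Otherwise write
$$
x=h_\cF(e_\cF+\beta)-(r_\beta ve_\cF+\eta),\qquad dx=h_\cF^d\,r_\beta\,d\beta\,dv\,d\eta .
$$
In these coordinates $\kappa=r_\beta^{-2}$, $A_d=h_\cF^{-d}r_\beta^{-d-2}$, $B_{d-1}=v\|\beta\|^2A_d$ and $\|\zeta_\perp\|^2=v^2\|\beta\|^2+\|\eta\|^2$. This gives (\ref{lam}). Combining (\ref{joint}), (\ref{tilt}) and (\ref{lam}) gives (\ref{kin}).
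\end{proof}

\section{Proofs for the H-CLUB}

Write $\lambda_j$ and $\nu_j$ for the densities of $\lambda_j^K$ and $\nu_j^K$ on $(0,\infty)$. They exist for every $j$ by the first step of the next proof.

\begin{lem}\label{lkey}
Almost everywhere, $\sum_jm_j(\lambda_j+\nu_j)\le1$. For every $\tau>0$,
\begin{equation}\label{key}
\sum_j\int_0^\infty1\{f_j<\tau m_j\}\,(b_j\lambda_j+a_j\nu_j)\,dv\le\tau .
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $K$ is compact. Lemma \ref{lgeo}(i) shows that the densities exist, satisfy the first claim, and are locally bounded. By mollification, (\ref{weak}) therefore holds for absolutely continuous functions with compact support in $(0,\infty)$.

Put $g_j=\min\{f_j,\tau m_j\}\ge0$. Almost everywhere, $\dot g_j$ is the derivative of the function that attains the minimum. Where $f_j<\tau m_j$, use $g_{j\pm1}\le f_{j\pm1}$ and (\ref{ode}). Elsewhere use $g_{j\pm1}\le\tau m_{j\pm1}$ and (\ref{rec}). This gives
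\begin{equation}\label{super}
\dot g_j-jg_{j-1}\ge b_j1\{f_j<\tau m_j\},\qquad
\dot g_j+vg_j-g_{j+1}\ge a_j1\{f_j<\tau m_j\}.
\end{equation}
For $i\ge2$, let $\eta_i$ rise linearly from $0$ to $1$ on $[1/(2i),1/i]$, equal $1$ on $[1/i,i]$, fall linearly to $0$ on $[i,i+1]$, and vanish elsewhere. Apply (\ref{weak}) to the functions $\eta_ig_j$. By (\ref{super}),
\begin{align*}
\sum_j\int\eta_i1\{f_j<\tau m_j\}(b_j\lambda_j+a_j\nu_j)\,dv
&\le-\int\dot\eta_i\sum_jg_j(\lambda_j+\nu_j)\,dv\\
&\le\tau\int_i^{i+1}\sum_jm_j(\lambda_j+\nu_j)\,dv\ \le\ \tau .
\end{align*}
Letting $i\to\infty$ proves (\ref{key}).

If $K$ is unbounded, apply the compact case to $K\cap[-M,M]^N$. The projections on this set and on $K$ agree on the open set of $x$ whose projection on $K$ lies in $(-M,M)^N$. So both inequalities hold for the parts of $\lambda_j^K$ and $\nu_j^K$ contributed by these $x$. All terms are nonnegative, and we let $M\to\infty$.
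\end{proof}

\subsection{Proof of Theorem \ref{t1}}

If $R(\hw)>\hU(\tau)$, then $\cE$ occurs and $V<\min\{c_\tau(D-1),c_\tau(D)\}$. By (\ref{Fplus}) and Lemma \ref{lf}, $f_j(V)<\tau m_j(V)$ for $j=D$, and also for $j=D-1$ if $D\ge1$. By (\ref{kin}), the probability of this event is at most the left side of (\ref{key}). \qed

\subsection{Proof of Theorem \ref{t2}}

(i) Rescaling $L$ does not change $V$, so we may take $L$ to be the unit ball. Then $z=V\theta$ and $\kappa=1$, so all $a_j$ vanish. Also $J=(I-\theta\theta')/(1+V)$, and
$$
A_d=\binom{n-1}{d}\frac{V^{n-1-d}}{(1+V)^{n-1}} .
$$
Polar coordinates give $b_d(v)\propto v^{n-1-d}e^{-v^2/2}$. This settles $d=0$. For $d\ge1$, (\ref{Fdot}) gives
$$
\dot F_d(v)\propto v^{n-1-d}\int_v^\infty(s-v)^{d-1}e^{-s^2/2}\,ds,
$$
which is the density of the stated product.

(ii) If $R(\hw)>\hU_S(\tau)$, then $\cE$ occurs, $D\le n-2$ and $F_{D+1}(V)<\tau$. By Lemma \ref{lf}, $f_D(V)<\tau m_D(V)$. Now use (\ref{kin}), with $a_j=0$, and (\ref{key}).

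(iii) Here $K$ is the segment from $(1,0)$ to $(0,1)$. By (\ref{pi}), $\pi_0(v)=2P(\eta\ge v)$ for a standard normal $\eta$, and $\pi_1(v,\beta)=1\{|\beta|<1\}$. As $v\to0$, (\ref{lam}) gives
$$
\frac{\lambda_0}{\ell_0}\to1,\qquad \frac{\lambda_1}{\ell_1}\to\frac1\pi\int_{-1}^1\frac{d\beta}{1+\beta^2}=\frac12 .
$$
By (\ref{kin}), $P(V<v_\tau(D))=\sum_{d=0}^1\int_0^{v_\tau(d)}(\lambda_d/\ell_d)\,dF_d$. Since $v_\tau(d)\to0$ as $\tau\to0$, this is $\tau(3/2+o(1))$. \qed

\section{Proofs for the Comparison and Unknown Volatility}

\subsection{Proof of Theorem \ref{t3}}

Let $d\ge1$. By Lemma \ref{lref} and (\ref{lam}), $E_d[\pi_d(V,\beta)\mid z,u,Y]$ is a convex combination of $\lambda_d/\ell_d$ and $\nu_{d-1}/(d\,\ell_{d+1})$, evaluated at $V$. By Lemma \ref{lkey}, these are at most $1/p_d$ and $1/q_d$. By Lemma \ref{lspec}, both are at most $5+2V^2$. For $d=0$ we have $\pi_0=\lambda_0\le1/m_0\le2$. Hence (\ref{tilt}) gives, for all Borel $h\ge0$,
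\begin{equation}\label{transfer}
E[h(z,u,Y);\cE,D=d]\le E_d[(5+2V^2)\,h(z,u,Y)].
\end{equation}
The theorem is the case where $h$ is an indicator that does not involve $Y$. \qed

\subsection{Proof of Theorem \ref{t4}}

Condition on $\{\sigma_t\}$. Moving a scalar into $\Sigma$, we may take $\Gamma=\operatorname{diag}(\gamma_t)$ with $1\le\gamma_t\le\Lambda\le T^{1/9}$. Here $n=T$. Constants depend only on $\epsilon$, and we may assume that $T$ is large. Put $\bar\gamma=T^{-1}\sum_t\gamma_t$, $\delta_T=(\log T/T)^{1/2}$ and
$$
\Psi(z,H)=\frac1T\sum_t\frac{\gamma_tz_t^2}{\max\{1-H_{tt},T^{-1/8}\}^2},
$$
where $z_1,\dots,z_T$ are the entries of $z$. Then $\widehat R^2/\hw'\bar\Sigma\hw=\Psi(z,H)/\bar\gamma$.

\begin{lem}\label{lols}
In the benchmark with $d\le(1-\epsilon)T$, with probability at least $1-CT^{-6}$,
$$
\max_t\gamma_tz_t^2\le C\Lambda\log T\quad\text{and}\quad|\Psi(z,H)-\bar\gamma|\le C\Lambda^3\delta_T .
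$$
\end{lem}

\begin{proof}
We use two standard facts. The smallest singular value of an $m\times d$ standard Gaussian matrix exceeds $\sqrt m-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek 2001, Theorem II.13). For a positive semidefinite $Q$ and a standard normal $\xi$ of dimension at most $T$,
\begin{equation}\label{LM}
|\xi'Q\xi-\tr Q|\le CT\|Q\|\delta_T
\end{equation}
with probability at least $1-T^{-8}$ (Laurent and Massart 2000, Lemma 1).

Let $g_t'$ be the rows of $G$, and let the subscript $(t)$ indicate deletion of observation $t$. For $d=0$, all terms involving $G$ are absent. Outside an event of exponentially small probability, $G_{(t)}'G_{(t)}\succeq cTI$ and $\|g_t\|^2\le2T$ for all $t$. Then
$$
(1-H_{tt})^{-1}=1+\gamma_tg_t'(G_{(t)}'\Gamma_{(t)}G_{(t)})^{-1}g_t\le C\Lambda\le T^{1/8},
$$
so the truncation is inactive.

The in-sample returns are $y=r_\beta\Gamma^{1/2}z=(I-H)\Gamma^{1/2}z_0$. Given $G$, each $y_t$ is centered normal with variance at most $\Lambda$. Since $r_\beta\ge1$, the first claim follows.

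Given $G$, the vector $\beta=-(G'\Gamma G)^{-1}G'\Gamma z_0$ is centered normal with covariance
$$
\Omega=(G'\Gamma G)^{-1}G'\Gamma^2G(G'\Gamma G)^{-1},\qquad\|\Omega\|\le C\Lambda/T .
$$
By (\ref{LM}), $|r_\beta^2-1-\tr\Omega|\le C\Lambda\delta_T$.

Next, $r_\beta^2\Psi(z,H)=T^{-1}\sum_ty_t^2/(1-H_{tt})^2$ is a quadratic form in $z_0$ with norm at most $C\Lambda^3/T$. It is therefore within $C\Lambda^3\delta_T$ of its mean given $G$. The leave-one-out identity $y_t/(1-H_{tt})=\gamma_t^{1/2}(z_{0t}+g_t'\beta_{(t)})$ shows that this mean is
$$
\frac1T\sum_t\gamma_t(1+g_t'\Omega_{(t)}g_t).
$$
The matrix $\Omega_{(t)}$ is independent of $g_t$ and has norm at most $C\Lambda/T$. So $|g_t'\Omega_{(t)}g_t-\tr\Omega_{(t)}|\le C\Lambda\delta_T$ for all $t$. Each of the three factors in $\Omega$ changes by rank at most one when a row is deleted. Hence $\Omega-\Omega_{(t)}$ has rank at most three, and $|\tr\Omega-\tr\Omega_{(t)}|\le C\Lambda/T$.

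Together these bounds give $r_\beta^2|\Psi(z,H)-\bar\gamma|\le C\Lambda^3\delta_T$, which proves the second claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t4}.}
Let $H_1$ be the projector on $\Gamma^{1/2}Y$. In both the constrained problem and the benchmark, $H-H_1$ is a projector of rank at most one. So $\sum_t|H_{tt}-H_{1,tt}|\le1$, and
\begin{equation}\label{rankone}
|\Psi(z,H)-\Psi(z,H_1)|\le2T^{-5/8}\max_t\gamma_tz_t^2 .
\end{equation}
Let $h(z,Y)$ indicate that $\max_t\gamma_tz_t^2>C_1\Lambda\log T$ or $|\Psi(z,H_1)-\bar\gamma|>C_1\Lambda^3\delta_T$. For $C_1$ large, Lemma \ref{lols} and (\ref{rankone}) give $E_dh\le CT^{-6}$ for every $d\le(1-\epsilon)T$.

In the benchmark $V=\theta'z_0/r_\beta\le\|z_0\|$, so $E_d(5+2V^2)^2\le CT^2$. By (\ref{transfer}) and the Cauchy--Schwarz inequality,
$$
P(\cE,\ D=d,\ h=1)\le CT^{-2}.
$$
Summing over $d\le(1-\epsilon)T$ gives at most $C/T$. When $h=0$, (\ref{rankone}) gives $|\Psi(z,H)-\bar\gamma|\le C\Lambda^3\delta_T$. Divide by $\bar\gamma\ge1$ and average over $\{\sigma_t\}$. \qed

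\end{document}
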